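# Optimal safe rules for the identification of zeros and clusters in the solutions of the SLOPE problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which zeros and which ties of a SLOPE solution can be certified from a sphere containing the dual solution. Our rule uses the correlations of the atoms with the center of the sphere, together with a concave bound on the norm of signed sums of atoms. It contains the whole family of safe tests of Elvira and Herzet, and it also certifies that nonzero coefficients have equal magnitudes. Up to an arbitrarily small change of radius, no safe rule based on the same data certifies more. The rule runs in $O(n\log n)$ operations when the bound has $O(\log n)$ affine pieces. For Benjamini–Hochberg weights, Gaussian noise, a dictionary of spectral norm $n^{o(1)}$ and a signal of energy $n^\beta$ with $\beta<1$, it keeps at most $n^{\beta+o(1)}$ atoms at any fixed radius, whereas the earlier tests keep a positive fraction of all $n$ atoms.

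## 1. Introduction

Sparse regression explains a vector $y\in\mathbb R^m$ by a few columns, or atoms, of a dictionary $A\in\mathbb R^{m\times n}$. Its best-known convex formulation is the LASSO. We study the sorted variant

$$\min_{x\in\mathbb R^n}\ \tfrac12\|y-Ax\|_2^2+\lambda J(x),\qquad J(x)\triangleq\sum_{k=1}^n\gamma_k|x|_{[k]},\tag{1.1}$$

where $\lambda>0$, $\gamma_1>0$, $\gamma_1\ge\dots\ge\gamma_n\ge0$, and $|x|_{[k]}$ is the $k$th largest magnitude in $x$. This problem is known as SLOPE [6]. Weights that decrease linearly give OSCAR [7].

Two properties account for its popularity. With the Benjamini–Hochberg weights, it controls the false discovery rate for orthogonal designs and adapts to unknown sparsity [6, 20]. Its solutions also contain *clusters*, that is, groups of coefficients of equal magnitude. Fast solvers exploit the clusters of the current iterate [15], although these need not be the clusters of the solution.

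*Safe screening*, initiated in [9], uses a region known to contain the dual solution to prove that some coefficients vanish. Spherical regions can be built from a duality gap [17, 21]. For SLOPE, Larsson *et al.* [14] gave a heuristic rule and Bao *et al.* [2] a single-threshold test. Group versions of these appear in [12] and [3]. The strongest safe rule for (1.1) that we know of is due to Elvira and Herzet [11, Theorem 4.3], and it contains the test of [2]. Safe tests for *equalities* exist for the largest cluster under the $\ell_\infty$ penalty [10] and for prescribed neighbors in the fused LASSO [19]. We know of none for general SLOPE weights.

We strengthen the theorem of Elvira and Herzet in four ways.

1. **More zeros.** Their tests charge $tR$ for the uncertainty on $t$ atoms, where $R$ is the radius. We charge $\omega_tR$, where $\omega_t$ can be of order $\sqrt t$. In the standard statistical model for SLOPE, this reduces the number of remaining atoms by a power of $n$ (Theorem 5.2).
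2. **Clusters.** The same rule certifies ties between coefficients (Theorem 4.2). It can therefore reduce problems whose solution has no zero.
3. **Optimality.** If the rule does not certify a zero or a tie, that relation fails in an instance with the same data and an arbitrarily close radius (Theorem 4.2).
4. **Cost.** All the tests together take $O(n\log n)$ operations (Proposition 4.3). The bound in [11], for zeros alone, is $O(n\log n+LT)$, where $L$ is the number of screened atoms and $T\le n$.

Sections 2 and 3 fix the notation and recall the earlier test. Section 4 presents the new rule, and Section 5 analyzes its performance. The proofs are gathered in Appendices A to C.

## 2. Notations

We write $\llbracket a,b\rrbracket=\{a,\dots,b\}$, which is empty if $a>b$, and $a_+=\max(a,0)$. The $j$th atom is $a_j$, the spectral norm of $A$ is $\|A\|$, and $e_j$ is the $j$th canonical vector. For a vector $v$, we denote its entrywise absolute value by $|v|$ and its $k$th largest entry by $v_{[k]}$. The vector $v_{\setminus\ell}$ is $v$ without its $\ell$th entry. For an index set $S$, we denote its cardinality by $|S|$ and its indicator vector by $1_S$, and we set $v(S)=\sum_{j\in S}v_j$. Finally,

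$$\Lambda_t\triangleq\lambda\sum_{k=1}^t\gamma_k,\qquad \Lambda_0=0.$$

By convention $x_{n+1}=0$ for every primal vector $x$. A zero is thus a tie with the index $n+1$, which belongs to no index set.

## 3. Screening: main concepts

Define

$$\mathcal P\triangleq\{g\in\mathbb R_+^n:\ g(S)\le\Lambda_{|S|}\ \ \forall S\subseteq\llbracket1,n\rrbracket\},\qquad \mathcal U\triangleq\{u\in\mathbb R^m:\ |A^{\mathsf T}u|\in\mathcal P\}.$$

A set $S$ is *tight* for $g\in\mathcal P$ if $g(S)=\Lambda_{|S|}$. The dual solution $u^\star$ of (1.1) is the Euclidean projection of $y$ onto $\mathcal U$. The optimality conditions [11, Appendix A] read

$$x\text{ minimizes (1.1)}\iff u\triangleq y-Ax\in\mathcal U\ \text{ and }\ u^{\mathsf T}Ax=\lambda J(x),\tag{3.1}$$

and in that case $u=u^\star$. We write $g^\star\triangleq|A^{\mathsf T}u^\star|$.

A sphere with center $c$ and radius $R$ is *safe* if $\|u^\star-c\|_2\le R$. Given such a sphere, put $z\triangleq|A^{\mathsf T}c|$. The union of all the tests of [11] is the following rule.

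**Theorem 3.1** (Elvira and Herzet [11, Theorem 4.3]). *Suppose that the atoms have unit norm and that the sphere is safe. Then $x_\ell^\star=0$ for every minimizer $x^\star$ provided that*

$$\forall q\in\llbracket1,n\rrbracket\ \ \exists p\in\llbracket1,q\rrbracket:\quad z_\ell+\sum_{k=p}^{q-1}(z_{\setminus\ell})_{[k]}<\lambda\sum_{k=p}^q\gamma_k-(q-p+1)R.\tag{3.2}$$

This test allows the error $u^\star-c$ to be aligned with all the atoms at once. It also gives no information on the nonzero coefficients.

## 4. Safe rules for zeros and clusters

Section 4.1 describes the data used by our rule. Section 4.2 characterizes the sets that can be tight and derives the rule, and Section 4.3 shows how to evaluate it.

### 4.1. Working hypotheses

We are given a safe sphere, whose center need not belong to $\mathcal U$. We number the atoms so that $z_1\ge\dots\ge z_n$.

We are also given a *profile* of $A$. This is a nondecreasing concave sequence $\omega_0=0<\omega_1\le\dots\le\omega_n$ such that

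$$\|As\|_2\le\omega_t\quad\text{for every }s\in\{0,\pm1\}^n\text{ with }t\text{ nonzero entries}.\tag{4.1}$$

The atoms need not be normalized. If they have unit norm, three valid profiles are

$$\omega_t=t,\qquad \omega_t=\min\big(t,\|A\|\sqrt t\big),\qquad \omega_t=\sqrt{t+\mu t(t-1)},$$

where $\mu=\max_{i\ne j}|a_i^{\mathsf T}a_j|$. The first uses no more information than Theorem 3.1. The second uses only $\|A\|$, which also sets the step size of proximal gradient methods.

We store the profile as a minimum of affine functions:

$$\omega_t=\min_{i\in\llbracket1,M\rrbracket}(\theta_it+\eta_i),\qquad\theta_i,\eta_i\ge0.\tag{4.2}$$

The secants through consecutive points of the sequence give such a representation with $M\le n$. For $t\ge t_0$, the secant through the abscissas $t_0-1$ and $t_0$ is at most $(t/t_0)\omega_t$. We may therefore keep only the secants along the grid that starts at $1$ and follows $t_0\mapsto\lceil(1+\varepsilon)t_0\rceil$, with $\varepsilon\in(0,1]$. This gives a profile with $M=O(\varepsilon^{-1}\log n)$ that is at most $\min(\omega_1t,(1+\varepsilon)\omega_t)$.

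### 4.2. Safe screening rules

By (4.1) and the Cauchy–Schwarz inequality, $|A^{\mathsf T}v|(T)\le\omega_{|T|}\|v\|_2$ for all $v$ and $T$. Hence, for every $u\in\mathcal U$ with $\|u-c\|_2\le R$, the vector $|A^{\mathsf T}u|$ belongs to

$$\mathcal G\triangleq\{g\in\mathcal P:\ |g-z|(T)\le R\,\omega_{|T|}\ \ \forall T\subseteq\llbracket1,n\rrbracket\}.$$

In particular $g^\star\in\mathcal G$. We call a set *admissible* if it is tight for some $g\in\mathcal G$, and we call such a $g$ a *witness*.

The level sets $\{j:|x_j^\star|>t\}$, $t\ge0$, of a minimizer are tight for $g^\star$ (Lemma A.1). Two coefficients therefore have the same magnitude unless an admissible set separates their indices. Our first result decides admissibility exactly.

**Theorem 4.1.** *Let $|S|=q\ge1$. List the elements of $S$ in increasing order, followed by those of its complement in increasing order. Let $C_t$ consist of the first $t$ elements of this list, and put $F_t\triangleq\Lambda_t-z(C_t)$. Then $S$ is admissible if and only if*

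$$2F_q-F_h-F_p-F_r\le R\,\omega_{h+r-p}\qquad\text{for all }\ 0\le h\le p\le q\le r\le n.\tag{4.3}$$

The proof, in Appendix B.1, constructs a witness explicitly.

Exponentially many sets separate $k$ from $k+1$, but it suffices to examine one set of each cardinality. For $k\in\llbracket1,n\rrbracket$, define

$$S_{q,k}\triangleq\begin{cases}\llbracket1,q-1\rrbracket\cup\{k\}&\text{if }1\le q\le k,\\ \llbracket1,q+1\rrbracket\setminus\{k+1\}&\text{if }k\le q\le n-1.\end{cases}\tag{4.4}$$

The two expressions agree when $q=k<n$. We say that **test $k$ passes** if none of the sets $S_{q,k}$ satisfies (4.3). Our rule asserts that $|x_i^\star|=|x_j^\star|$ when tests $i,\dots,j-1$ all pass.

**Theorem 4.2.** *Let $1\le i<j\le n+1$.*

*(i) Safety. If tests $i,\dots,j-1$ pass, then $|x_i^\star|=|x_j^\star|$ for every minimizer $x^\star$. Moreover, $x_k^\star\,a_k^{\mathsf T}c\ge0$ whenever $z_k>R\omega_1$.*

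*(ii) Zeros. Tests $\ell,\dots,n$ all pass, and hence $x^\star_\ell=\dots=x_n^\star=0$, provided that*

$$\forall q\in\llbracket1,n\rrbracket\ \ \exists p\in\llbracket1,q\rrbracket:\quad z_\ell+\sum_{k=p}^{q-1}(z_{\setminus\ell})_{[k]}<\lambda\sum_{k=p}^q\gamma_k-\omega_{q-p+1}R.\tag{4.5}$$

*(iii) Optimality. Suppose that one of the tests $i,\dots,j-1$ fails, and let $R'>R$. There exist a dictionary $A'\in\mathbb R^{(n+1)\times n}$ with profile $\omega$, an observation $y'$, and a center $c'$ with $A'^{\mathsf T}c'=A^{\mathsf T}c$ such that, for the same $\lambda$ and $\gamma$, the sphere $(c',R')$ is safe and the unique minimizer $x'$ satisfies $|x'_i|\ne|x'_j|$. If $\omega_t=t$, the atoms of $A'$ can be taken of unit norm.*

The proof is in Appendix B.2.

For $\omega_t=t$, condition (4.5) is (3.2), so part (ii) contains Theorem 3.1. A smaller profile makes each inequality easier to satisfy. Part (iii) applies to *every* safe rule whose input is $\lambda$, $\gamma$, $A^{\mathsf T}c$, the radius and the profile, whatever its form or running time. At a radius $R'>R$, such a rule cannot assert a zero or a tie that ours misses at radius $R$.

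A certified tie reduces the dimension. If a block $B$ of indices is tied and $z_k>R\omega_1$ on $B$, its coefficients can be replaced by one nonnegative variable attached to the atom $\sum_{k\in B}\operatorname{sign}(a_k^{\mathsf T}c)\,a_k$. This variable is counted $|B|$ times in the penalty.

Finally, comparing a witness with $g^\star$ shows that every admissible set satisfies $\Lambda_{|S|}-g^\star(S)\le2R\omega_{|S|}$. For small enough $R$, the admissible sets are thus exactly the tight sets of $g^\star$. If these are all level sets of $x^\star$, Lemma A.4 shows that the rule then finds every zero and every cluster.

### 4.3. Efficient implementation

The proof of Theorem 4.1 also shows that (4.3) is equivalent to

$$E(R\theta_i)\le R\eta_i\qquad\forall i\in\llbracket1,M\rrbracket,\tag{4.6}$$

where

$$E(\tau)\triangleq2F_q-\min_{0\le h\le q}(F_h+\tau h)-\min_{0\le p\le q}(F_p-\tau p)-\min_{q\le r\le n}(F_r+\tau r).$$

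Put $\Delta_t\triangleq\Lambda_t-\sum_{k\le t}z_k$. For the set $S_{q,k}$, the definition of $F$ gives

$$F_t=\Delta_t+\begin{cases}z_t-z_k&\text{if }q\le t<k,\\ z_{k+1}-z_{t+1}&\text{if }k<t\le q,\\0&\text{otherwise.}\end{cases}\tag{4.7}$$

Evaluating $E(\tau)$ therefore amounts to taking minima over intervals in a few fixed arrays. Admissibility is also monotone in $k$ on each side of $q$, so two sweeps suffice.

**Algorithm 1** (joint evaluation of all the tests).

1. Sort $z$ and compute $\Delta$.
2. Set $q=1$. For $k=1,\dots,n$:
   - while $q\le k$ and $S_{q,k}$ violates (4.6), increase $q$ by one;
   - if $q\le k$, mark $k$.
3. Set $q=n-1$. For $k=n-1,\dots,1$:
   - while $q\ge k$ and $S_{q,k}$ violates (4.6), decrease $q$ by one;
   - if $q\ge k$, mark $k$.
4. Return the unmarked indices.

**Proposition 4.3.** *Algorithm 1 returns exactly the tests that pass. Given $z$ and the representation (4.2), it can be run in $O(n\log n+Mn)$ operations.*

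See Appendix B.3 for the proof. The cost is $O(n\log n)$ for $\omega_t=t$, and also for any profile rounded as in Section 4.1 with a fixed $\varepsilon$.

## 5. Performance analysis

We compare our rule first with Theorem 3.1, and then with an ideal rule that knows the whole dictionary. A rule *keeps* an atom if it does not certify that the coefficient of that atom is zero.

### 5.1. Comparison with the earlier tests

The atoms kept by (3.2) have a simple description.

**Lemma 5.1.** *Assume that the atoms have unit norm. Let $\hat q$ be the largest maximizer of $H_t\triangleq tR-\Delta_t$ over $\llbracket0,n\rrbracket$. Then test (3.2) keeps exactly the atoms $1,\dots,\hat q$. So does our rule with $\omega_t=t$.*

The proof is in Appendix C.1. Test (3.2) thus coincides with the cumulative-sum procedure of [14] applied to the numbers $z_k+R$. By Theorem 4.2(iii), finding more zeros requires additional information, such as a profile. The next two examples take $A=I_n$ with $n\ge2$, $\lambda=1$ and $c=u^\star$.

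*Zeros.* Let $\gamma=(1,1,0,\dots,0)$ and $y=2e_1$, so that $x^\star=u^\star=e_1$. Then $\Delta_1=0$ and $\Delta_t=1$ for $t\ge2$. Test (3.2) discards nothing once $R\ge1/(n-1)$. With $\omega_t=\sqrt t$ and $p=\min(q,2)$, condition (4.5) identifies all the zeros for $R<1/\sqrt{n-1}$. Since the radius of a gap sphere is the square root of twice the duality gap, the tolerated gap is $n-1$ times larger.

*Clusters.* Take the OSCAR weights $\gamma_k=(n+1-k)/n$, with mean $\bar\gamma$, and let every entry of $y$ be $1+\bar\gamma$. Every entry of $x^\star$ is then $1$, so there is no zero to find. For any set, $F_t=t(n-t)/(2n)$. With $\omega_t=t$ and $R<1/4$, one of the triples $(h,p,r)=(0,0,q)$ and $(0,q,n)$ violates (4.3) whenever $0<q<n$. Our rule reduces the problem to one variable, using only the data of Theorem 3.1.

There is also a large gain in the usual statistical model. Let $\Phi$ be the standard normal distribution function.

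**Theorem 5.2.** *Fix $\alpha\in(0,1)$, $\beta\in[0,1)$ and $R>0$. Consider a sequence of problems with $n\to\infty$ and*

$$y=Ax^0+\xi,\qquad\xi\sim\mathcal N(0,I_m),\qquad\lambda\gamma_k=\Phi^{-1}\Big(1-\frac{\alpha k}{2n}\Big).$$

*Assume that $A$ and $x^0$ are deterministic, that the atoms have unit norm, that $\|A\|=n^{o(1)}$, and that $\|Ax^0\|_2^2\le n^{\beta+o(1)}$. Use any profile with $\omega_t\le\min(t,2\|A\|\sqrt t)$.*

*There is a constant $\delta=\delta(\alpha,R)>0$ such that, with probability tending to one, the following holds simultaneously for all safe spheres of radius $R$:*

*(a) our rule keeps at most $n^{\beta+o(1)}$ atoms;*

*(b) test (3.2) keeps at least $\delta n$ atoms.*

The proof is in Appendix C.2. The hypotheses cover signals with $n^\beta$ nonzero entries of polylogarithmic size. They hold for orthogonal designs and, with high probability, for normalized Gaussian designs with $m\ge n^{1-o(1)}$. Rounding with $\varepsilon=1$ gives a suitable profile, so (a) is achieved in $O(n\log n)$ operations.

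### 5.2. Comparison with the ideal rule

The *ideal rule* receives $(A,\lambda,\gamma,c,R)$. It asserts $|x_i^\star|=|x_j^\star|$ exactly when this holds for all minimizers and all observations whose dual solution lies in the sphere. Our rule is close to it when the atoms that we keep are well conditioned.

**Proposition 5.3.** *Let $c\in\mathcal U$ and $\omega_t\le\sigma\sqrt t$. Let $\mathcal K\neq\emptyset$ be the set of atoms that our rule keeps at radius $R$. Assume that $\|Aw\|_2\ge\nu\|w\|_2$ for some $\nu>0$ and all $w$ supported on $\mathcal K$. Then every zero or tie asserted by the ideal rule at radius $R$ is asserted by ours at radius $R/\kappa$, where*

$$\kappa=\frac{\sigma}{2\nu}\sqrt{5+\log n}.$$

No efficient rule has a guarantee of this kind for arbitrary dictionaries.

**Proposition 5.4.** *Let $\kappa\ge1$ be any function of the input. Suppose that a polynomial-time safe rule with rational input $(A,\lambda,\gamma,c,R)$ finds, at radius $R$, every zero that the ideal rule finds at radius $\kappa R$, for all dictionaries whose atoms have norm at most one. Then $\mathrm P=\mathrm{NP}$.*

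These two results are proved in Appendices C.3 and C.4.

## 6. Conclusions

We have characterized the zeros and ties of a SLOPE solution that follow from the radius of a safe sphere, the correlations with its center, and a profile of the dictionary. The resulting rule contains the tests of Elvira and Herzet and has essentially the cost of a sort. In the Benjamini–Hochberg model it keeps polynomially fewer atoms. Its optimality is relative to these data: the full dictionary can reveal more, but extracting all of that information is NP-hard. Our results are theoretical, and we have not measured the effect of the rule on the running time of solvers.

## Appendix A. Miscellaneous results

Lemmas A.1 and A.2 are standard consequences of the polymatroid structure of $\mathcal P$, see for instance [1]. We include their short proofs.

**Lemma A.1.** *(a) For every minimizer $x^\star$ and every $t\ge0$, the set $L_t=\{j:|x_j^\star|>t\}$ is tight for $g^\star$. Also $x_j^\star a_j^{\mathsf T}u^\star\ge0$ for all $j$.*

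*(b) If $u\in\mathcal U$ and $S$ is tight for $|A^{\mathsf T}u|$, then some observation has dual solution $u$ and a minimizer $x$ with $|x|=1_S$.*

*Proof.* (a) We have

$$u^{\star\mathsf T}Ax^\star\le\sum_jg_j^\star|x_j^\star|=\int_0^\infty g^\star(L_t)\,dt\le\int_0^\infty\Lambda_{|L_t|}\,dt=\lambda J(x^\star).$$

By (3.1), both inequalities are equalities. The first gives the signs. The second gives tightness for every $t$, because the integrands are right-continuous step functions.

(b) Choose $x$ with $|x|=1_S$ and $x_ja_j^{\mathsf T}u\ge0$ for all $j$. Then $u^{\mathsf T}Ax=\Lambda_{|S|}=\lambda J(x)$. Apply (3.1) with $y=u+Ax$. ∎

**Lemma A.2.** *Let $S$ be tight for $g\in\mathcal P$, with $|S|=q\ge1$. Then $g_j\ge\lambda\gamma_q$ for $j\in S$, and $g_i\le\lambda\gamma_q$ for $i\notin S$.*

*Proof.* Compare $g(S)=\Lambda_q$ with $g(S\setminus\{j\})\le\Lambda_{q-1}$ and with $g(S\cup\{i\})\le\Lambda_{q+1}$. ∎

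For $\tau\ge0$, let $\psi_\tau(a)=(|a|-\tau)_+$. Any vector $d$ satisfies $\sum_j\psi_\tau(d_j)=\max_T(|d|(T)-\tau|T|)$. By (4.2), a vector $g\in\mathcal P$ therefore lies in $\mathcal G$ if and only if

$$\sum_j\psi_{R\theta_i}(g_j-z_j)\le R\eta_i\qquad\forall i\in\llbracket1,M\rrbracket.\tag{A.1}$$

**Lemma A.3.** *If $S$ is admissible, $j\in S$, $i\notin S$ and $i<j$, then $(S\setminus\{j\})\cup\{i\}$ is admissible.*

*Proof.* Let $g$ be a witness for $S$. Exchanging $g_i$ and $g_j$ gives a vector of $\mathcal P$ for which the new set is tight. We have $z_i\ge z_j$, and $g_i\le g_j$ by Lemma A.2. The numbers $g_j-z_i$ and $g_i-z_j$ thus lie in $[g_i-z_i,\,g_j-z_j]$, and their sum is the sum of the endpoints. Since $\psi_\tau$ is convex, the exchange does not increase any sum in (A.1). ∎

**Lemma A.4.** *Let $1\le i<j\le n+1$. One of the tests $i,\dots,j-1$ fails if and only if some admissible set contains $i$ but not $j$. In particular, our rule keeps exactly the atoms that belong to an admissible set.*

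*Proof.* We use Theorem 4.1, whose proof does not rely on this lemma.

Suppose that test $k\in\llbracket i,j-1\rrbracket$ fails. Then an admissible set contains $k$ but not $k+1$. If it does not contain $i$, replace $k$ by $i$. If it contains $j$, replace $j$ by $k+1$. Both replacements preserve admissibility by Lemma A.3.

Conversely, let $S$ be admissible with $i\in S$ and $j\notin S$. There is $k\in\llbracket i,j-1\rrbracket$ with $k\in S$ and $k+1\notin S$. By Lemma A.3, we may replace the other elements of $S$ by the $|S|-1$ smallest indices outside $\{k,k+1\}$. The resulting admissible set is $S_{|S|,k}$, so test $k$ fails. ∎

## Appendix B. Proofs related to screening tests

### B.1. Proof of Theorem 4.1

We prove a cycle of implications between admissibility, (4.6) and (4.3).

*Admissibility implies (4.6).* Let $g$ be a witness and $d=g-z$. Then $F_t\ge d(C_t)$ for all $t$, with equality at $t=q$. For $\tau\ge0$ and $h,p\le q\le r$, it follows that

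$$\begin{aligned}-F_h-\tau h&\le\sum_{j\in S}(-d_j-\tau)_+,\\ F_q-F_p-\tau(q-p)&\le\sum_{j\in S}(d_j-\tau)_+,\\ F_q-F_r-\tau(r-q)&\le\sum_{j\notin S}(-d_j-\tau)_+.\end{aligned}$$

Adding these inequalities and maximizing over $h,p,r$ gives $E(\tau)\le\sum_j\psi_\tau(d_j)$. Now apply (A.1).

*(4.6) implies (4.3).* For each $i$, the left-hand side of (4.3) is at most

$$E(R\theta_i)+R\theta_i(h+r-p)\le R\big(\theta_i(h+r-p)+\eta_i\big).$$

Take the minimum over $i$.

*(4.3) implies admissibility.* We use convex minorants, as in isotonic regression [4] and in the proximal operator of $J$ [6]. Relabel the indices according to the list, so that $C_t=\llbracket1,t\rrbracket$. The vector $z$ is then nonincreasing on $\llbracket1,q\rrbracket$ and on $\llbracket q+1,n\rrbracket$.

Let $r_0$ minimize $F$ on $\llbracket q,n\rrbracket$. On each of $\llbracket0,q\rrbracket$ and $\llbracket q,r_0\rrbracket$, let $\hat F$ be the greatest convex minorant of $F$. For $t\ge r_0$, let $\hat F_t=F_{r_0}$. Set

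$$d_t=\hat F_t-\hat F_{t-1},\qquad g_t=z_t+d_t.$$

Call $t$ a *contact* if $\hat F_t=F_t$. The construction has the following properties.

- The points $0$ and $q$ are contacts.
- The vector $d$ is nondecreasing on $\llbracket1,q\rrbracket$. It is nondecreasing and nonpositive on $\llbracket q+1,n\rrbracket$.
- If $t<n$ is not a contact, then $d_t=d_{t+1}$. If $n$ is not a contact, then $d_n=0$.

We first check that $g\in\mathcal P$. Its partial sums satisfy

$$g(C_t)=\Lambda_t-F_t+\hat F_t\le\Lambda_t,\tag{B.1}$$

with equality at contacts. At a contact $0<t<n$, comparing (B.1) at $t-1$, $t$ and $t+1$ gives $g_t\ge\lambda\gamma_t\ge\lambda\gamma_{t+1}\ge g_{t+1}$. At a non-contact $t<n$ we have $t\ne q$, so $z_t\ge z_{t+1}$, and again $g_t\ge g_{t+1}$. If $n$ is a contact, then $g_n\ge\lambda\gamma_n\ge0$; otherwise $g_n=z_n\ge0$. Thus $g$ is nonincreasing and nonnegative. By (B.1), it belongs to $\mathcal P$ and $S$ is tight for it.

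It remains to check (A.1). Fix $i$ and let $\tau=R\theta_i$. By the monotonicity of $d$, there are $0\le h\le p\le q\le r\le n$ such that

$$\{t:d_t<-\tau\}=\llbracket1,h\rrbracket\cup\llbracket q+1,r\rrbracket,\qquad\{t:d_t>\tau\}=\llbracket p+1,q\rrbracket.$$

Each of $h,p,r$ is a contact. Indeed, it equals $0$ or $q$, or it is a point $t$ with $d_t\ne d_{t+1}$, or it equals $n$ with $d_n<0$. Summing the increments and using (4.3), we obtain

$$\sum_t\psi_\tau(d_t)=2F_q-F_h-F_p-F_r-\tau(h+r-p)\le R\omega_{h+r-p}-R\theta_i(h+r-p)\le R\eta_i.$$

Hence $g$ is a witness. ∎

### B.2. Proof of Theorem 4.2

(i) If $|x_i^\star|\ne|x_j^\star|$, some level set contains exactly one of $i$ and $j$. It is admissible by Lemma A.1(a). By Lemma A.3, we may assume that it contains $i$. Lemma A.4 then gives a failing test.

For the signs, note that $|a_k^{\mathsf T}(u^\star-c)|\le R\omega_1$. If $z_k>R\omega_1$, the numbers $a_k^{\mathsf T}u^\star$ and $a_k^{\mathsf T}c$ have the same nonzero sign, and Lemma A.1(a) applies.

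(ii) Suppose that one of the tests $\ell,\dots,n$ fails. By Lemma A.4, some admissible set $S$ contains $\ell$. Let $g$ be a witness and $q=|S|$. For any $p\in\llbracket1,q\rrbracket$, let $I$ consist of the $p-1$ smallest indices of $S\setminus\{\ell\}$. Then

$$\Lambda_q-\Lambda_{p-1}\le g(S\setminus I)\le z(S\setminus I)+R\omega_{q-p+1}\le z_\ell+\sum_{k=p}^{q-1}(z_{\setminus\ell})_{[k]}+R\omega_{q-p+1}.$$

Thus (4.5) fails for this $q$.

(iii) By Lemma A.4, an admissible set $S$ contains $i$ but not $j$. Let $g$ be a witness. Choose signs $s_k\in\{\pm1\}$ with $a_k^{\mathsf T}c=s_kz_k$, and put $w_k=s_k(g_k-z_k)/R'$. For a positive diagonal matrix $D$, define

$$A'=\begin{pmatrix}w^{\mathsf T}\\D\end{pmatrix},\qquad c'=\begin{pmatrix}0\\D^{-1}A^{\mathsf T}c\end{pmatrix},\qquad u'=c'+R'e_1.$$

Then $A'^{\mathsf T}c'=A^{\mathsf T}c$, $|A'^{\mathsf T}u'|=g$ and $\|u'-c'\|_2=R'$. Lemma A.1(b) gives an observation with dual solution $u'$ and a minimizer with $|x'|=1_S$. This minimizer is unique because $A'$ is injective.

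Take $D=\varepsilon I_n$. If $v\in\{0,\pm1\}^n$ has $t\ge1$ nonzero entries, then

$$\|A'v\|_2^2\le(R/R')^2\omega_t^2+\varepsilon^2t.$$

For small enough $\varepsilon$, this is at most $\omega_t^2$ for all $t$, so $\omega$ is a profile of $A'$.

If $\omega_t=t$, then $|w_k|<1$, and we can take $D_{kk}=(1-w_k^2)^{1/2}$ instead. The atoms then have unit norm, and (4.1) follows from the triangle inequality. ∎

### B.3. Proof of Proposition 4.3

Lemma A.3 shows that if $S_{q,k}$ is not admissible, then $S_{q,k'}$ is not admissible either, whenever $q\le k\le k'$ or $k'\le k\le q$.

During the first sweep, every value $q'$ below the current pointer was rejected at some $k'$ with $q'\le k'\le k$. Hence $S_{q',k}$ is not admissible. The sweep therefore marks $k$ exactly when some $S_{q,k}$ with $q\le k$ is admissible. Symmetrically, the second sweep handles $q\ge k$. This proves correctness.

Each evaluation of (4.6) is followed by a move of $q$ or of $k$, so there are at most $4n$ evaluations. Fix $\tau=R\theta_i$. By (4.7), computing $E(\tau)$ requires a bounded number of minima over intervals in the six arrays

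$$\Delta_t\pm\tau t,\qquad\Delta_t+z_t\pm\tau t,\qquad\Delta_t-z_{t+1}\pm\tau t.$$

After $O(n)$ preprocessing of an array, its minimum over any interval can be found in $O(1)$ operations [5]. Preprocessing and evaluations thus cost $O(Mn)$ in total, and sorting costs $O(n\log n)$. ∎

## Appendix C. Proofs related to performance

### C.1. Proof of Lemma 5.1

Let $\ell\le\hat q$ and take $q=\hat q$. For every $p$, the left-hand side of (3.2) is a sum of $q-p+1$ entries of $z$ with distinct indices in $\llbracket1,q\rrbracket$. It is therefore at least $\sum_{k=p}^qz_k$. Since $H_q\ge H_{p-1}$, the inequality in (3.2) fails.

Now let $\ell>\hat q$. For $q\le\hat q$, choose $p=q$. The relation $H_{\hat q+1}<H_{\hat q}$ gives

$$z_\ell+R\le z_{\hat q+1}+R<\lambda\gamma_{\hat q+1}\le\lambda\gamma_q.$$

For $q>\hat q$, choose $p=\hat q+1$. The left-hand side of (3.2) involves distinct indices larger than $\hat q$, so it is at most $\sum_{k=p}^qz_k$. The inequality then follows from $H_q<H_{\hat q}$.

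Finally, let $\omega_t=t$. By Theorem 4.2(ii) and Lemma A.4, it suffices to show that $\llbracket1,\hat q\rrbracket$ is admissible. For this set, $F=\Delta$. We have $-\Delta_h\le Rh$ because $g^\star\in\mathcal G$. The maximality of $H_{\hat q}$ gives $\Delta_{\hat q}-\Delta_p\le R(\hat q-p)$ and $\Delta_{\hat q}-\Delta_r\le0$ for $p\le\hat q\le r$. Adding these three bounds proves (4.3). ∎

### C.2. Proof of Theorem 5.2

Put $\sigma=\|A\|\ge1$ and $Q(t)=\Phi^{-1}(1-t/2)$, so that $\lambda\gamma_k=Q(\alpha k/n)$. Let

$$W_q(v)=\sum_{k\le q}|A^{\mathsf T}v|_{[k]}.$$

This seminorm is $\sigma\sqrt q$-Lipschitz. Comparing such sums with the weights is a standard step in the analysis of SLOPE [20]. Throughout, $n$ is large. We use three classical facts.

- *Concentration* [8, Theorem 5.6]. If $f$ is $L$-Lipschitz, each tail of $f(\xi)-\mathbb Ef(\xi)$ beyond $Lt$ has probability at most $e^{-t^2/2}$.
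- *Gaussian correlation* [18]. For symmetric convex sets $\mathcal C_1$ and $\mathcal C_2$, we have $\Pr(\xi\in\mathcal C_1\cap\mathcal C_2)\ge\Pr(\xi\in\mathcal C_1)\Pr(\xi\in\mathcal C_2)$.
- *Normal tails.* We have $Q(t)\le\sqrt{2\log(1/t)}$, and the ratio of the two sides tends to one as $t\to0$. The hazard rate $\Phi'(x)/(1-\Phi(x))$ lies between $x$ and $x+1$ for $x\ge0$.

The integral of the hazard rate from $Q(t)$ to $Q(\alpha t)$ is $\log(1/\alpha)$. Hence, for $0<t\le1$,

$$\frac{\log(1/\alpha)}{1+Q(\alpha t)}\le Q(\alpha t)-Q(t)\le\frac{\log(1/\alpha)}{Q(t)},\tag{C.1}$$

where the right-hand side is $+\infty$ at $t=1$.

**Step 1: correlations with the noise.** For any $\theta\ge0$, we have $W_q(\xi)\le q\theta+\sum_j(|a_j^{\mathsf T}\xi|-\theta)_+$. Each $a_j^{\mathsf T}\xi$ is standard normal, so the choice $\theta=Q(q/n)$ gives

$$\mathbb EW_q(\xi)\le n\int_0^{q/n}Q(t)\,dt\le\sqrt{2\log(en)}+\sum_{k\le q}Q(k/n).$$

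The last bound uses Jensen's inequality on $[0,1/n]$ and the monotonicity of $Q$ elsewhere. By (C.1), there is $b=b(\alpha)>0$ such that $\lambda\gamma_k-Q(k/n)\ge b/\sqrt{\log n}$ for all $k$. Concentration with $t=2\sqrt{\log n}$ and a union bound show that, with probability at least $1-1/n$,

$$W_q(\xi)\le\Lambda_q-\frac{bq}{\sqrt{\log n}}+4\sigma\sqrt{q\log n}\qquad\forall q\in\llbracket1,n\rrbracket.\tag{C.2}$$

**Step 2: the center is close to the noise.** Let $K_0=\lceil(4\sigma b^{-1}\log n)^2\rceil=n^{o(1)}$. Under (C.2), we have $W_q(\xi)\le\Lambda_q$ for $q\ge K_0$. The same bound holds for $q<K_0$ if $|a_j^{\mathsf T}\xi|\le\lambda\gamma_{K_0}$ for all $j$. These conditions define symmetric convex sets, so

$$\Pr(\xi\in\mathcal U)\ge(1-1/n)(1-\alpha K_0/n)^n\ge\tfrac12e^{-2K_0}.$$

The function $\rho(\xi)=\operatorname{dist}(\xi,\mathcal U)$ is $1$-Lipschitz. Its lower tail gives $\Pr(\rho=0)\le e^{-(\mathbb E\rho)^2/2}$, and hence $\mathbb E\rho\le\sqrt{4K_0+2}$. Its upper tail then gives $\rho\le\sqrt{4K_0+2}+\sqrt{2\log n}$ with probability at least $1-1/n$.

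The projection onto $\mathcal U$ is nonexpansive. On the preceding event, the center of every safe sphere of radius $R$ therefore satisfies

$$\|c-\xi\|_2\le R+\|Ax^0\|_2+\rho(\xi)\le B\tag{C.3}$$

for a deterministic $B=n^{\beta/2+o(1)}$. From now on we assume (C.2) and (C.3).

**Step 3: proof of (a).** Let $S$ be admissible, with cardinality $q\ge1$ and witness $g$. Then

$$\Lambda_q=g(S)\le z(S)+2R\sigma\sqrt q\le W_q(\xi)+(B+2R)\sigma\sqrt q.$$

Comparing with (C.2) gives

$$q\le K\triangleq\Big\lceil b^{-2}\sigma^2\big(B+2R+4\sqrt{\log n}\big)^2\log n\Big\rceil=n^{\beta+o(1)}.$$

By Lemma A.2, every $j\in S$ satisfies $z_j\ge g_j-R\ge\lambda\gamma_K-R$. By Lemma A.4, each kept atom therefore satisfies

$$|a_j^{\mathsf T}(c-\xi)|\ge1\qquad\text{or}\qquad|a_j^{\mathsf T}\xi|\ge\lambda\gamma_K-R-1.$$

At most $\sigma^2B^2=n^{\beta+o(1)}$ atoms satisfy the first condition. The second condition does not depend on $c$, and its threshold is $(1+o(1))\sqrt{2(1-\beta)\log n}$. The expected number of atoms that satisfy it is thus $n^{\beta+o(1)}$. Markov's inequality, with an extra factor $\log n$, proves (a).

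**Step 4: proof of (b).** Fix $\tau\in(0,1)$ with $Q(\tau)\ge2\log(1/\alpha)/R$. By (C.1), $Q(\alpha t)-Q(t)\le R/2$ for $0<t\le\tau$.

Let $f$ be even and square-integrable for the normal law. If $X$ and $Y$ are jointly normal and standard, with correlation $\varrho$, the Hermite expansion of $f$ gives $\operatorname{Cov}(f(X),f(Y))\le\varrho^2\operatorname{Var}f(X)$. Since $\sum_{i,j}(a_i^{\mathsf T}a_j)^2\le\sigma^2n$, we obtain

$$\operatorname{Var}\Big(\frac1n\sum_jf(a_j^{\mathsf T}\xi)\Big)\le\frac{\sigma^2}{n}\operatorname{Var}f(X)\longrightarrow0.$$

Let $N$ be the number of indices with $|a_j^{\mathsf T}\xi|>Q(\tau)$. Apply the variance bound to $f(x)=1_{|x|>Q(\tau)}$ and to $f(x)=|x|1_{|x|>Q(\tau)}$. This shows that $N/n\to\tau$ and $W_N(\xi)/n\to\int_0^\tau Q$ in probability.

Moreover, $\Lambda_N\le n\int_0^{N/n}Q(\alpha t)\,dt$, and $|W_q(c)-W_q(\xi)|\le\sigma B\sqrt n=o(n)$ uniformly in $q$ and $c$. With probability tending to one,

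$$H_N=NR+W_N(c)-\Lambda_N\ge\big(\tau R/2-o(1)\big)n.$$

On the other hand, (C.2) gives $H_q\le qR+o(n)$ uniformly in $q$ and $c$. Since $H_{\hat q}\ge H_N$, we conclude that $\hat q\ge\tau n/3$. Lemma 5.1 proves (b) with $\delta=\tau/3$. ∎

### C.3. Proof of Proposition 5.3

We have $\nu\le\omega_1\le\sigma$, so $\kappa\ge1$. Suppose that our rule does not assert $|x_i^\star|=|x_j^\star|$ at radius $R/\kappa$, where $i<j$. By Lemma A.4, some set $S$ that contains $i$ but not $j$ has a witness $g$ at this radius. The set $S$ is also admissible at radius $R$, so $S\subseteq\mathcal K$.

The vector $|g-z|$ is weakly majorized by $(R\sigma/\kappa)(\sqrt t-\sqrt{t-1})_{t=1}^n$. For nonnegative vectors, weak majorization implies the corresponding inequality between Euclidean norms [16]. Since $(\sqrt t-\sqrt{t-1})^2\le1/(4(t-1))$ for $t\ge2$,

$$\|g-z\|_2\le\frac{R\sigma}{2\kappa}\sqrt{5+\log n}=\nu R.$$

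Take the signs $s_k$ as in Appendix B.2. There is a vector $v$ with $\|v\|_2\le R$ and $a_k^{\mathsf T}v=s_k(g_k-z_k)$ for all $k\in\mathcal K$. Put $u_t=c+tv$. Then $|A^{\mathsf T}u_1|$ agrees with $g$ on $\mathcal K$.

We claim that $u_1\in\mathcal U$. The set $\mathcal U$ is defined by the finitely many linear inequalities $w^{\mathsf T}A^{\mathsf T}u\le\Lambda_{|\operatorname{supp}w|}$, with $w\in\{0,\pm1\}^n$. If the claim fails, let $t_0<1$ be the last time at which $u_t\in\mathcal U$. One of these inequalities is then active at $t_0$ and violated at $t=1$. Its support is tight for $|A^{\mathsf T}u_{t_0}|$, so it is admissible at radius $R$ and lies in $\mathcal K$. But every inequality supported in $\mathcal K$ holds at $t=1$, because $g\in\mathcal P$. This contradiction proves the claim.

By Lemma A.1(b), some observation has dual solution $u_1$ and a minimizer with $|x|=1_S$. The ideal rule therefore does not assert the relation at radius $R$. ∎

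### C.4. Proof of Proposition 5.4

Consider a graph with $m$ vertices and edge set $\mathcal E$, and an integer $1\le\chi\le|\mathcal E|$. Deciding whether the graph has a cut with at least $\chi$ edges is NP-complete [13].

Take as atoms the $m$ vectors $e_i$, the vectors $(e_i-e_j)/2$ for $\{i,j\}\in\mathcal E$, and a last atom $a_n=e_1/2$. Put $b=m+\chi+\frac12\le n$ and $\lambda=1$. Choose the weights so that $\Lambda_t=\min(t,b)$. Then

$$\mathcal U=\{u:\ \|u\|_\infty\le1,\ \|A^{\mathsf T}u\|_1\le b\}.$$

The convex function $\|A^{\mathsf T}u\|_1$ attains its maximum over the cube at a vertex. This maximum equals $m+\frac12$ plus the size of a maximum cut.

If a cut has at least $\chi$ edges, some $u$ in the cube satisfies $\|A^{\mathsf T}u\|_1=b$. The set $\llbracket1,n\rrbracket$ is then tight, and Lemma A.1(b) gives an observation and a minimizer with $x_n^\star\ne0$.

Otherwise, let $u\in\mathcal U$ and $S\ni n$. Then $|A^{\mathsf T}u|(S)\le|S|-\frac12$ and $|A^{\mathsf T}u|(S)<b$, so $S$ is not tight. By Lemma A.1(a), $x_n^\star=0$ for every observation.

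Every sphere with center $0$ and radius at least $m$ contains $\mathcal U$. Run the assumed rule with $c=0$ and $R=m$. In the first case, safety forces it to keep atom $n$. In the second case, the ideal rule discards this atom at radius $\kappa R$, so the assumed rule discards it too. This decides the cut problem in polynomial time. ∎

## References

[1] F. Bach, *Structured sparsity-inducing norms through submodular functions*, NIPS, 2010.

[2] R. Bao, B. Gu, and H. Huang, *Fast OSCAR and OWL regression via safe screening rules*, ICML, 2020.

[3] R. Bao, Q. Lu, and Y. Zhang, *Safe screening rules for group SLOPE*, arXiv:2506.09451, 2025.

[4] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk, *Statistical Inference under Order Restrictions*, Wiley, 1972.

[5] M. A. Bender and M. Farach-Colton, *The LCA problem revisited*, LATIN, 2000.

[6] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès, *SLOPE—adaptive variable selection via convex optimization*, Ann. Appl. Stat., 9 (2015).

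[7] H. D. Bondell and B. J. Reich, *Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR*, Biometrics, 64 (2008).

[8] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[9] L. El Ghaoui, V. Viallon, and T. Rabbani, *Safe feature elimination in sparse supervised learning*, Pac. J. Optim., 8 (2012).

[10] C. Elvira and C. Herzet, *Safe squeezing for antisparse coding*, IEEE Trans. Signal Process., 68 (2020).

[11] C. Elvira and C. Herzet, *Safe rules for the identification of zeros in the solutions of the SLOPE problem*, SIAM J. Math. Data Sci., 5 (2023); arXiv:2110.11784.

[12] F. Feser and M. Evangelou, *Strong screening rules for group-based SLOPE models*, arXiv:2405.15357, 2024.

[13] M. R. Garey, D. S. Johnson, and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoret. Comput. Sci., 1 (1976).

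[14] J. Larsson, M. Bogdan, and J. Wallin, *The strong screening rule for SLOPE*, NeurIPS, 2020.

[15] J. Larsson, Q. Klopfenstein, M. Massias, and J. Wallin, *Coordinate descent for SLOPE*, AISTATS, 2023.

[16] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[17] E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon, *Gap safe screening rules for sparsity enforcing penalties*, J. Mach. Learn. Res., 18 (2017).

[18] T. Royen, *A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions*, Far East J. Theor. Stat., 48 (2014).

[19] P. Shang, H. Chen, and L. Kong, *Safe feature identification rule for fused Lasso by an extra dual variable*, arXiv:2404.10262, 2024.

[20] W. Su and E. J. Candès, *SLOPE is adaptive to unknown sparsity and asymptotically minimax*, Ann. Statist., 44 (2016).

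[21] T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet, *One to beat them all: "RYU", a unifying framework for the construction of safe balls*, arXiv:2312.00640, 2023.
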